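\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\M}{\mathcal M}
\newcommand{\rs}{\rho_{\mathrm{stat}}}
\newcommand{\rp}{\rho_{\mathrm{poly}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\title{Optimal Certification of the Bias in Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the bias of a low-rank tensor approximation can be determined from noisy data. The observation is a tensor of order $d\ge3$,
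\[
Y=X^*+Z\in\R^{p\times\cdots\times p},
\]
where $X^*$ is arbitrary and $Z$ has independent $\mathcal N(0,\kappa^2)$ entries. The error bound of Kumar et al.\ (2025) adds a known variance term to the unknown squared distance $\xi^2$ from $X^*$ to the tensors of Tucker rank $(r,\dots,r)$. For every $1\le r\le p/2$, we show that the smallest value of $\xi^2$ that can be told apart from zero is of order
\[
\kappa^2\Big(p^{d/2}+\min\Big\{\sqrt{p\,r^{d+1}},\ \frac{r\,p^{d/2}}{\log^2(2r)}\Big\}\Big).
\]
Conversely, the data determine $\xi^2$ up to a constant factor and an additive error of this size. In polynomial time we attain $\kappa^2rp^{d/2}/\log^2(2r)$. A reduction shows that improving this rate by any unbounded factor would solve rank-one tensor PCA below its conjectured threshold. Under the singular gap condition of Kumar et al., both rates fall to $\kappa^2p^{d/2}$. For third-order tensors, their bound can therefore be evaluated from the data up to a constant if and only if $r\gtrsim p^{1/2}$. In polynomial time and without the gap condition, the threshold becomes $p^{3/4}/\log p$, assuming the tensor PCA conjecture.
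\end{abstract}

\section{Introduction}
Low-rank tensor estimators are routinely applied to signals that are not of low rank. \citet{kumar} justify this practice for third-order tensors. Under a singular gap condition, their Theorem~3 bounds the squared error of one-step HOSVD at Tucker rank $(r,r,r)$ by a constant times
\begin{equation}\label{eq:tradeoff}
\kappa^2(3pr+r^3)+\xi^2,
\end{equation}
where the bias $\xi$ is the best approximation error at that rank. They also show that this order is minimax optimal. One natural improvement remains open: replacing $\xi$ by something observable. A user who knows $\kappa$ can evaluate the first term of \eqref{eq:tradeoff}, but needs an estimate of the second to know whether the chosen rank is adequate.

Questions of this kind have been studied for vectors and matrices. Testing whether a vector with $p^d$ entries is zero requires squared norm of order $\kappa^2p^{d/2}$ \citep{baraud}. \citet{cv} find the separation rates for testing whether a vector is sparse. They combine moment matching \citep{lns,cailow} with empirical characteristic functions \citep{jin}. \citet{tv} estimate Schatten norms and singular values of a noisy matrix, and gain a logarithmic factor over plug-in methods when the operator norm of the signal is bounded.

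For tensors, most work concerns detecting or recovering the signal \citep{mr,zx}. \citet{thz} study computational barriers to approximating the tensor spectral norm, and \citet{rswy} give low-degree lower bounds for the related problem of counting communities in a graph. We know of no earlier determination of the rate for the Tucker approximation error. Standard arguments place its square between $\kappa^2p^{d/2}$, from signal detection, and $\kappa^2(p^{d/2}+pr+r^d)$, from estimating $X^*$ first.

We determine this rate, with and without computational constraints. The results are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Minimax rate.} We prove matching upper and lower bounds for every fixed order $d\ge3$ and all $r\le p/2$, including the logarithmic factor (Theorems~\ref{thm:ls}--\ref{thm:spectral}). The rank has no effect until $r=p^{(d-1)/(d+1)}$.
\item \textbf{Polynomial-time rate.} A spectral method attains $\kappa^2rp^{d/2}/\log^2(2r)$. A reduction from rank-one tensor PCA matches this rate, including both the factor $r$ and the logarithm (Theorem~\ref{thm:reduction}).
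\item \textbf{Role of the gap condition.} The condition of \citet{kumar} removes the dependence on $r$ and the computational barrier. No gap, however large, removes the term $\kappa^2p^{d/2}$.
\item \textbf{Methodology.} The minimax lower bound matches moments inside random subspaces that the data cannot locate. The reduction turns an advantage of order $1/r$ between two moment-matched spikes into a reliable detector.
\end{itemize}

\subsection{Notation}
\textbf{Matrices}: We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for singular values, $\|M\|$ and $\|M\|_\F$ for the operator and Frobenius norms, and $M_{(r)}$ for the rank-$r$ truncated SVD. The set of $p\times r$ matrices with orthonormal columns is $\mathbb O^{p\times r}$. The transpose $M^\top$ involves no conjugation, even when $M$ is complex.

\head{Tensors}: Tensors have order $d\ge3$ and side $p$, and are identified with vectors in $\R^{p^d}$. The mode-$k$ unfolding is $\M_k(X)\in\R^{p\times p^{d-1}}$. Let $\mathcal T_r$ be the set of tensors all of whose unfoldings have rank at most $r$. Define
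\[
\xi_r(X)=\min_{A\in\mathcal T_r}\|X-A\|_\F,\qquad \xi_{r,k}^2(X)=\sum_{i>r}\sigma_i^2(\M_k(X)).
\]
By the Eckart--Young theorem and the HOSVD bound of \citet{ddv},
\begin{equation}\label{eq:hosvd}
\max_k\xi_{r,k}^2(X)\le\xi_r^2(X)\le\sum_{k=1}^d\xi_{r,k}^2(X).
\end{equation}

\head{Constants}: The positive constants $c,C,C_1,\dots$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $d$. Unnumbered constants may change from line to line. We write $x_+=\max\{x,0\}$. Algorithms may use real arithmetic and draw Gaussian variables.

\section{Optimal certification of the bias}\label{sec:stat}
We consider the model
\begin{equation}\label{eq:model}
Y=X^*+Z,\qquad Z_{i_1\dots i_d}\overset{\mathrm{i.i.d.}}{\sim}\mathcal N(0,\kappa^2),
\end{equation}
with $\kappa$ known. Throughout, $1\le r\le p/2$ and $\xi=\xi_r(X^*)$.

A statistic $\overline\xi$ is a \emph{certificate with slack $\rho^2$} if, for some factor $L$ and every $X^*$,
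\[
\P\big(\xi^2\le\overline\xi^{\,2}<L\xi^2+\rho^2\big)\ge0.9 .
\]
A test \emph{separates at level $\rho^2$} if it rejects with probability at most $1/3$ whenever $\xi=0$, and at least $2/3$ whenever $\xi^2\ge\rho^2$. Thresholding a certificate at $\rho^2$ gives such a test. We prove the upper bounds for certificates with $L\le2d$, and the lower bounds for tests. The two rates are
\begin{equation}\label{eq:rates}
\rp^2=\frac{\kappa^2\,r\,p^{d/2}}{\log^2(2r)},\qquad
\rs^2=\kappa^2p^{d/2}+\min\Big\{\kappa^2\sqrt{p\,r^{d+1}},\ \rp^2\Big\}.
\end{equation}
We begin with the centered residual of the best low-rank fit.

\begin{theorem}\label{thm:ls}
Let $\widehat\xi=\{\xi_r^2(Y)-\kappa^2(p^d-r^d)\}_+^{1/2}$. Under \eqref{eq:model}, for every $X^*$,
\[
\E|\widehat\xi-\xi|\le C\kappa\Big(p^{d/2}+\sqrt{p\,r^{d+1}}\Big)^{1/2}.
\]
\end{theorem}

\head{Comparison with the variance term.} Estimating $X^*$ costs the sum of the factor dimension $pr$ and the core dimension $r^d$. The term $\sqrt{pr\cdot r^d}$ in Theorem~\ref{thm:ls} is their geometric mean. The mean of the noise absorbed by the core can be subtracted, and only its fluctuation over the possible factors remains.

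\medskip
The next result shows that no method avoids this fluctuation, except when $r$ is within a power of $\log p$ of $p$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Consider the model \eqref{eq:model}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There are priors $\Pi_0$ on $\mathcal T_r$ and $\Pi_1$ on $\{X:\xi_r^2(X)\ge c\rs^2\}$ under which the laws of $Y$ are within total variation distance $1/10$. Consequently no test separates at level $c\rs^2$, and
\[
\inf_{\widetilde\xi}\sup_{X^*}\E|\widetilde\xi-\xi|\gtrsim\rs .
\]
\item For any $\Delta>0$, the same holds with $\kappa^2p^{d/2}$ in place of $\rs^2$ for priors supported on tensors satisfying $\sigma_r(\M_k(X))-\sigma_{r+1}(\M_k(X))\ge\Delta$ for all $k$.
\end{enumerate}
\end{theorem}

\head{Tightness.} Theorem~\ref{thm:ls} and Theorem~\ref{thm:spectral} below give certificates with slack $C\rs^2$. Thus $\rs^2$ is the optimal slack and the minimax separation level for all $r\le p/2$. For $r\le p/(\log p)^{4/(d-1)}$, Theorem~\ref{thm:ls} alone matches the lower bound, so $\rs$ is also the minimax rate for estimating $\xi$ in absolute error. When $d=3$,
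\[
\rs^2/\kappa^2\asymp
\begin{cases}
p^{3/2}, & r\le\sqrt p,\\
r^2\sqrt p, & \sqrt p\le r\le p/\log^2p,\\
rp^{3/2}/\log^2p, & p/\log^2p\le r\le p/2.
\end{cases}
\]

\head{Proof techniques.} Both priors are sums of about $6r/5$ terms, each of rank one in the first mode. The terms share random $r$-dimensional subspaces in the other modes. Their squared amplitudes have the same first $K$ moments under the two priors, but a fixed fraction of them vanish under $\Pi_0$. We pass from one prior to the other by replacing one term at a time. The main step shows that the remaining terms reveal very little about the shared subspaces. The replaced term then behaves as if it were spread over all $p^d$ coordinates. This allows rare large amplitudes, and so avoids the logarithmic loss that usually comes with moment matching. We control posterior overlaps by a restricted second moment, in the spirit of \citet{banks}.

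\section{Optimal certification of the bias in polynomial time}\label{sec:comp}
The statistic in Theorem~\ref{thm:ls} requires a best Tucker approximation of $Y$. By \eqref{eq:hosvd}, we can instead work with one unfolding at a time. We start from the identity
\[
\sum_{i>r}\sigma_i^2=\max_{s\ge0}\Big\{\sum_i\min(\sigma_i^2,s^2)-rs^2\Big\}
\]
and smooth the minimum.

Let $\zeta_0$ have density proportional to $\{\sin(x/8)/x\}^8$. It has a finite sixth moment, and its characteristic function $\varphi$ is continuously differentiable and vanishes outside $[-1,1]$. For a cutoff frequency $h>0$, put
\[
\zeta=\frac{\zeta_0}h,\qquad b=\frac{\max\{1,(\E\zeta_0^6)^{1/6}\}}h,\qquad
g_s(x)=\int_0^x2y\,\P(|y-\zeta|\le s)\,dy .
\]
The function $g_s$ extends to an even entire function; see \eqref{eq:fourier}.

\begin{algorithm}[H]
\caption{Spectral estimate of the bias}\label{alg}
\begin{algorithmic}
\State \textbf{INPUT:} Tensor $Y$; noise level $\kappa$; rank $r$; cutoff $h$; penalty $\beta$.
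\State Set $\nu=p^{d/4}$ and draw a tensor $W$ with independent $\mathcal N(0,1)$ entries.
\State $\mathcal G\gets\{1.05^jb:j=0,1,\dots\}\cap[0,\ 120b+10\nu+\|Y\|_\F/(\kappa\nu)]$.
\For{$k=1,\dots,d$}
\State $B\gets\M_k(Y/\kappa+\mathrm iW)/\nu$; let $z_1^2,\dots,z_p^2\in\mathbb C$ be the eigenvalues of $BB^\top$.
\State $\widehat\eta_k^2\gets\max_{s\in\mathcal G}\big\{\operatorname{Re}\sum_ig_s(z_i)-r\,g_s(\infty)-\beta s^{3/2}\big\}_+$.
\EndFor
\State \textbf{OUTPUT:} $\check\xi^2\gets\kappa^2\nu^2\max_k\widehat\eta_k^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spectral}
There are constants $C_1,C_2\ge1$ such that Algorithm~\ref{alg} with $\beta=C_1e^{C_2h}$ satisfies the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $h=\log(2r)/(8C_2)$. For every $X^*$, with probability at least $0.98$,
\[
\check\xi^2\le\xi^2\le2d\,\check\xi^2+C\rp^2 .
\]
\item Let $h=1$. The same holds with $\kappa^2p^{d/2}$ in place of $\rp^2$, provided that
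\begin{equation}\label{eq:snr}
\sigma_r^2(\M_k(X^*))\ge\kappa^2\sqrt{rp^d}\qquad\text{for all }k.
\end{equation}
\end{enumerate}
\end{theorem}

\head{The gap condition.} For $d=3$, condition \eqref{eq:snr} is weaker than the singular gap condition in Theorem~3 of \citet{kumar}. By Theorem~\ref{thm:lower}(ii), the optimal slack under either condition is of order $\kappa^2p^{d/2}$ at every rank.

\head{Origin of the method.} Adding imaginary noise to obtain unbiased estimates is an idea of \citet{stefanski}. Band-limited smoothing follows \citet{jin} and \citet{cv}, and a logarithmic gain for spectral functionals appears in \citet{tv}. Our analysis adapts these ideas to signals with no bound on their singular values.

\medskip
The ratio $\rp^2/\rs^2$ can be as large as $r/\log^2r$ in order. We now show that any improvement on $\rp^2$ carries over to rank-one detection.

\begin{theorem}[Computational lower bound]\label{thm:reduction}
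Let $\kappa=1$. There are constants $c,C,r_0$ with the following property. Let $r_0\le r\le p/2$, $\lambda>0$ and $0<\alpha<1/2$. Suppose that a randomized test $\psi$ separates at level
\[
c\,\frac{r\lambda^2}{\log^2(r/\alpha)} .
\]
Then one can distinguish $Y=Z$ from $Y=\lambda\,x_1\otimes\cdots\otimes x_d+Z$, for arbitrary unknown unit vectors $x_1,\dots,x_d$, with both error probabilities at most $\alpha$. The algorithm makes at most $(r/\alpha)^C$ calls to $\psi$ and $(p/\alpha)^C$ other operations.
\end{theorem}

Theorem~\ref{thm:reduction} is unconditional. It yields a lower bound under the following conjecture.

\begin{conjecture}[Tensor PCA]\label{conj}
If $\lambda=o(p^{d/4})$, no polynomial-time algorithm solves the detection problem of Theorem~\ref{thm:reduction} with error probabilities tending to zero.
\end{conjecture}

The exponent $d/4$ is supported by sum-of-squares and low-degree lower bounds \citep{hopkins,kwb} and by reductions from hypergraph planted clique problems \citep{zx,bb}. Any fixed multiple of $p^{d/4}$ can be reached in polynomial time \citep{kx}, so the conjecture cannot be strengthened to a small constant.

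\head{Tightness.} Take $\alpha=1/r$ and $r\to\infty$. Under Conjecture~\ref{conj}, no polynomial-time test separates at level $o(\rp^2)$. If hardness is assumed only for $\lambda=p^{d/4-\epsilon}$, for every $\epsilon>0$, then $\rp^2$ is still optimal up to a factor $p^{o(1)}$. For bounded $r$ no assumption is needed, since $\rp\asymp\rs$.

\head{Proof techniques.} Replacing one term at a time turns $\psi$ into a test with advantage of order $1/r$ between two mixtures of single spikes. This advantage is too small to contradict the conjecture directly. However, the matched moments let us filter out all low-degree Hermite components of the test, which makes false alarms far rarer than $1/r$. Reverse hypercontractivity then raises the power to $1-\alpha$. Small advantages were amplified by rerandomization, for planted clique, by \citet{hs} and \citet{nr}. The latter also separate the low-degree part of a test from the rest.

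\medskip
We return to the bound \eqref{eq:tradeoff}. Put $v=\kappa^2(dpr+r^d)$. We say that a statistic $\widehat R$ \emph{has ratio $L$} if, for every $X^*$,
\[
\P\big(v+\xi^2\le\widehat R\le L(v+\xi^2)\big)\ge0.9 .
\]

\begin{corollary}[Observable error bounds]\label{cor}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The smallest ratio is of order $1+\kappa^2p^{d/2}/v$, which is bounded if and only if $r\gtrsim\sqrt p$. The order is the same over signals satisfying \eqref{eq:snr}, where it is attained in polynomial time.
\item Over all signals, the ratio $C(1+\rp^2/v)$ is attained in polynomial time. Under Conjecture~\ref{conj}, a ratio $o(\rp^2/v)$ is not, as $r\to\infty$. For $d=3$, the quantity $\rp^2/v$ is bounded if and only if $r\gtrsim p^{3/4}/\log p$.
\end{enumerate}
\end{corollary}

\section{Discussion}
We have found the price of replacing the bias in the tradeoff of \citet{kumar} by an observable quantity. In units of $\kappa^2$, the optimal slack is as follows.
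\begin{center}
\begin{tabular}{lcc}
\toprule
& any method & polynomial time\\
\midrule
arbitrary signal & $p^{d/2}+\min\{\sqrt{pr^{d+1}},\,rp^{d/2}/\log^2(2r)\}$ & $rp^{d/2}/\log^2(2r)$\\
gap condition & $p^{d/2}$ & $p^{d/2}$\\
\bottomrule
\end{tabular}
\end{center}
Only the lower bound in the upper right entry relies on a conjecture. Below these levels, an approximately low-rank signal cannot in general be distinguished from an exactly low-rank one.

\head{Future work.}
\emph{(i) Other shapes and noise models.} We treat equal dimensions and equal ranks. The lower bounds apply to any noise class containing the Gaussian, but the upper bounds use Gaussian noise of known variance.
\emph{(ii) Nearly full rank.} For $r>p/(\log p)^{4/(d-1)}$, our optimal certificate loses a constant factor through \eqref{eq:hosvd}. In this range we determine the minimax absolute error for $\xi$ only up to a factor $\log p$.

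\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}
By rescaling, we take $\kappa=1$ in all proofs.

\section{Proofs in Section~\ref{sec:stat}}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $\mathcal P$ be the set of products $P=P_1\otimes\cdots\otimes P_d$ of rank-$r$ orthogonal projections. Then $\xi_r(X)=\min_{P\in\mathcal P}\|(I-P)X\|_\F$. Writing $P_k=U_kU_k^\top$ and covering the operator norm ball of $\R^{p\times r}$ shows that $\mathcal P$ has $\epsilon$-covering number at most $(C/\epsilon)^{dpr}$ in operator norm.

\head{Step 1.} Let $A_1=\sup_P\big|\|(I-P)Z\|_\F^2-(p^d-r^d)\big|$. The quantity inside the absolute value is
\[
(\|Z\|_\F^2-p^d)-(\|PZ\|_\F^2-r^d).
\]
The increment $\langle Z,(P-P')Z\rangle$ is centered, and $\|P-P'\|_\F\le\sqrt{2r^d}\,\|P-P'\|$. By Bernstein's inequality for Gaussian quadratic forms, its absolute value exceeds $C\|P-P'\|(\sqrt{r^dx}+x)$ with probability at most $2e^{-x}$. Lemma~\ref{lem:chain} gives
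\[
\E A_1\le C\big(p^{d/2}+\sqrt{pr^{d+1}}+pr\big).
\]

\head{Step 2.} We bound the cross term. Write $(I-P)X^*=\sum_kQ_kX_k$, where
\[
Q_k=P_1\otimes\cdots\otimes P_{k-1}\otimes I\otimes\cdots\otimes I
\]
and $X_k$ is obtained by applying $I-P_k$ to mode $k$ of $X^*$. Applying this projection to $(I-P)X^*$ also gives $X_k$, so $\|X_k\|_\F\le\|(I-P)X^*\|_\F$. With $M=\M_k(X^*)$,
\[
\M_k(X_k)=(M-M_{(r)})+(M_{(r)}-P_kM).
\]
The first matrix is fixed and has Frobenius norm at most $\|X_k\|_\F$. The second has norm at most $2\|X_k\|_\F$ and rank at most $2r$. Its rows lie in the row space of $M$, whose dimension is at most $p$.

Let $\mathcal S_k$ consist of the tensors of norm at most one whose mode-$k$ unfolding is either a multiple of $M-M_{(r)}$, or has rank at most $2r$ and rows in that space. The set $\{Q_kS:P\in\mathcal P,\,S\in\mathcal S_k\}$ contains zero and has covering numbers at most $(C/\epsilon)^{Cpr}$ in Frobenius norm. Put $A_2=3\sum_k\sup_{P,S}|\langle Q_kS,Z\rangle|$. Then Lemma~\ref{lem:chain} gives $\E A_2\le C\sqrt{pr}$, and
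\[
|\langle(I-P)X^*,Z\rangle|\le A_2\|(I-P)X^*\|_\F\qquad\text{for all }P\in\mathcal P.
\]

\head{Step 3.} With $x_P=\|(I-P)X^*\|_\F$, the first two steps give
\[
\big|\|(I-P)Y\|_\F^2-(p^d-r^d)-x_P^2\big|\le2A_2x_P+A_1 .
\]
At the minimizer for $X^*$, this yields $\widehat\xi\le\xi+A_2+\sqrt{A_1}$. At the minimizer for $Y$, it yields $(x_P-A_2)^2\le\widehat\xi^2+A_1+A_2^2$, and $\xi\le x_P$. Hence $|\widehat\xi-\xi|\le2A_2+\sqrt{A_1}$. Finally, $pr$ is the geometric mean of $p^{3/2}$ and $r^2\sqrt p$, so $pr\le p^{d/2}+\sqrt{pr^{d+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first prove (ii), by the classical signal detection argument. Let $D=t\sum_{i\le r}e_i^{\otimes d}$ and $m=(p-r)^d$. Let $R$ have independent uniform entries $\pm\epsilon$ on $\{r+1,\dots,p\}^d$ and zeros elsewhere, with $\epsilon^2=0.1/\sqrt m$. Take $t=\|R\|_\F+\Delta$.

Both $D$ and $D+R$ have the required gaps, and $D\in\mathcal T_r$. By \eqref{eq:hosvd}, $\xi_r^2(D+R)\ge\|R\|_\F^2\ge0.1(p/2)^{d/2}$. The $\chi^2$-divergence between the two laws of $Y$ is $\cosh(\epsilon^2)^m-1\le e^{0.005}-1$, so their total variation distance is below $1/10$.

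This also proves (i) when $r<\sqrt p$ or $p$ is bounded, since then $\rs^2\le Cp^{d/2}$. From now on $r\ge\sqrt p$ and $p$ is large. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in $r$.

\head{Step 1. The priors.} Put
\[
n=r^{d-1},\qquad N=\lfloor6r/5\rfloor,\qquad q_*=(640r^2/p)^{d-1}.
\]
For a small constant $c_0$, let
\[
\begin{array}{lll}
K=8, & \tau=c_0\sqrt{pn}, & \text{if }r\le p^{3/4},\\[2pt]
K=\lceil4\log p\rceil, & \tau=c_0\min\{\sqrt{pn},\,p^{d/2}/K^2\}, & \text{if }r>p^{3/4}.
\end{array}
\]
Set $\bar\tau=16K^2\tau$ and $\varepsilon=8\bar\tau^2q_*/(n^2p)=8\cdot640^{d-1}\bar\tau^2/p^d$. If $c_0$ is small enough, then
\begin{equation}\label{eq:params}
\bar\tau\le\frac{r\sqrt n}{100}\le\frac n{100},\qquad 2K\le q_*,\qquad\varepsilon\le e^{-1},\qquad\varepsilon^K\le p^{-4}.
\end{equation}
Indeed, $K^2\sqrt p\le Cr$ in both cases. In the first case $\varepsilon\le(r/p)^{d-1}\le p^{-1/2}$. In the second, $\bar\tau\le16c_0p^{d/2}$ and $q_*\ge p$.

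Draw the following independently: uniform $V_2,\dots,V_d\in\mathbb O^{p\times r}$; uniform unit vectors $u_1,\dots,u_N\in\R^p$; standard Gaussian vectors $w_1,\dots,w_N\in\R^n$; and scalars $\theta_1,\dots,\theta_N$. With $V=V_2\otimes\cdots\otimes V_d$, define
\[
S_i=n^{-1/2}\,u_i\otimes Vw_i,\qquad X^*=\sum_{i=1}^N\sqrt{\tau\theta_i}\,S_i .
\]
Let $\mu_0,\mu_1$ be the measures of Lemma~\ref{lem:moments}. For $0\le j\le N$, let $\mathsf P_j$ be the law of $Y$ when $\theta_i\sim\mu_1$ for $i\le j$ and $\theta_i\sim\mu_0$ for $i>j$.

Modes $2,\dots,d$ of $X^*$ always have rank at most $r$. When $j=0$, the number of nonzero $\theta_i$ is binomial with mean at most $0.9r$. So $X^*\in\mathcal T_r$ with probability $1-o(1)$.

When $j=N$, every $\theta_i$ is at least one. With $U=[u_1,\dots,u_N]$ and $G=n^{-1/2}[w_1,\dots,w_N]$,
\[
\M_1(X^*)=U\diag(\sqrt{\tau\theta_i})\,G^\top V^\top .
\]
By Lemma~\ref{lem:gauss}, $\sigma_N(U)\ge1/10$ and $\sigma_N(G)\ge1/2$ with probability $1-o(1)$. On this event, since $\log p\le2\log r$,
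\[
\xi^2\ge\frac{(N-r)\tau}{400}\ge c\min\Big\{\sqrt{pr^{d+1}},\ \frac{rp^{d/2}}{\log^2(2r)}\Big\}.
\]
We will show that, uniformly in $j$,
\begin{equation}\label{eq:hybrid}
\mathrm{TV}(\mathsf P_{j-1},\mathsf P_j)=o(1/p).
\end{equation}
Then $\mathrm{TV}(\mathsf P_0,\mathsf P_N)=o(1)$, and conditioning the priors on the two events above changes this by $o(1)$. Taking the better of this pair and the pair from (ii) gives $\Pi_0$ and $\Pi_1$. The consequences for tests and estimators follow by Le Cam's method.

\head{Step 2. Splitting the noise.} Fix $j$. We can write $Y=(Y'+Y'')/\sqrt2$, where
\[
Y'=\sum_{i\ne j}\sqrt{2\tau\theta_i}\,S_i+Z',\qquad Y''=\sqrt{2\tau\theta_j}\,S_j+Z'',
\]
and $Z',Z''$ are independent with the standard Gaussian law $\mathsf Q$. Let $\omega=(\theta_i,u_i)_{i\ne j}$. The joint law of $(\omega,Y',V)$ is the same under both hypotheses. Let $\pi$ be the posterior law of $(V_2,\dots,V_d)$ given $(\omega,Y')$.

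Let $\mathcal E$ be the event that $\|[u_i]_{i\ne j}\|\le3$ and $\sum_{i\ne j}\theta_i^2\le(C_0+1)N$, with $C_0$ from Lemma~\ref{lem:moments}. Lemma~\ref{lem:gauss} and Hoeffding's inequality give
\[
\P(\mathcal E^c)\le Ce^{-cp}+e^{-cN/K^8}=o(1/p).
\]
For $a\in\{0,1\}$, let $\ell_a$ be the density with respect to $\mathsf Q$ of $Y''$ given $(\omega,Y')$, when $\theta_j\sim\mu_a$. Put $\chi=\int(\ell_1-\ell_0)^2\,d\mathsf Q$. Revealing $(\omega,Y',Y'')$ can only increase the total variation distance. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathsf P_{j-1},\mathsf P_j)\le\P(\mathcal E^c)+\big(\E[\mathbf 1_{\mathcal E}\,\chi]\big)^{1/2}.
\end{equation}

\head{Step 3. The subspaces stay hidden.} For two collections $(V_k)$ and $(V_k')$, put
\[
q_k=\|V_k^\top V_k'\|_\F^2\le r,\qquad B=V^\top V',\qquad q=\|B\|_\F^2=\prod_{k=2}^dq_k .
\]
Note that $\|B\|\le1$. We claim that for every $\omega\in\mathcal E$,
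\begin{equation}\label{eq:hidden}
\E\big[\pi^{\otimes2}(q>q_*)\mid\omega\big]\le d\,e^{-2r^2}.
\end{equation}
Fix such an $\omega$. Let $L_V$ be the density of $Y'$ given $(V,\omega)$ with respect to $\mathsf Q$, and let $\bar L=\E_VL_V$. Define $\Gamma=(\tau\sqrt{\theta_i\theta_{i'}}\langle u_i,u_{i'}\rangle)_{i,i'\ne j}$. It has the same nonzero eigenvalues as $\sum_{i\ne j}\tau\theta_iu_iu_i^\top$. Therefore
\[
\|\Gamma\|\le9\bar\tau,\qquad\|\Gamma\|_\F^2\le81(C_0+1)N\tau^2\le Cc_0^2\,rpn .
\]
The likelihood ratios of two Gaussian shifts $x,x'$ have inner product $e^{\langle x,x'\rangle}$ in $L^2(\mathsf Q)$. Thus, for independent standard Gaussian vectors $\gamma,\gamma'$ and each $k\ge2$,
\[
\E_{\mathsf Q}L_VL_{V'}=\E\exp\Big\{\frac2n\gamma^\top(\Gamma\otimes B)\gamma'\Big\}
\le\exp\Big\{\frac{4\|\Gamma\|_\F^2\,q}{n^2}\Big\}\le\exp\Big\{\frac{p\,q_k}{128}\Big\}.
\]
The first inequality is Lemma~\ref{lem:bilinear}, which applies because $2\|\Gamma\|/n\le0.18$. The second uses $q\le q_kn/r$ and a small $c_0$.

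Let $\mathcal B_k=\{q_k>640r^2/p\}$. By Bayes' formula, $\pi$ has density $L_V/\bar L$ with respect to the prior. Using the Cauchy--Schwarz inequality and $\pi^{\otimes2}(\mathcal B_k)\le1$,
\begin{align*}
\big(\E[\pi^{\otimes2}(\mathcal B_k)\mid\omega]\big)^2
&=\big(\E_{\mathsf Q}[\bar L\,\pi^{\otimes2}(\mathcal B_k)]\big)^2
\le\E_{\mathsf Q}[\bar L^2\pi^{\otimes2}(\mathcal B_k)]\\
&=\E_{V,V'}[\mathbf 1_{\mathcal B_k}\,\E_{\mathsf Q}L_VL_{V'}]
\le e^{-5r^2}\,\E_{V,V'}e^{pq_k/64}\le e^{-4r^2}.
\end{align*}
In the second line $V,V'$ are independent draws from the prior, and the last inequality is Lemma~\ref{lem:haar}. Since $\{q>q_*\}\subset\bigcup_k\mathcal B_k$, this proves \eqref{eq:hidden}.

\head{Step 4. Replacing one term.} Given $(\omega,Y')$, let $S,S'$ be independent copies of $S_j$. Their subspaces $(V,V')$ have law $\pi^{\otimes2}$, and
\[
\langle S,S'\rangle=n^{-1}\langle u,u'\rangle\,w^\top Bw'
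\]
with independent uniform unit vectors $u,u'$ and standard Gaussian $w,w'$. Define
\[
a_m(V,V')=\frac{(2\bar\tau)^{2m}}{(2m)!}\,\E[\langle S,S'\rangle^{2m}\mid V,V'].
\]
Odd moments of $\langle S,S'\rangle$ vanish. Lemma~\ref{lem:bilinear}, $q\le n$ and \eqref{eq:params} therefore give, for all $V,V'$,
\begin{equation}\label{eq:crude}
\sum_{m\ge0}a_m=\E[e^{2\bar\tau\langle S,S'\rangle}\mid V,V']\le e^{4\bar\tau^2/n}\le e^{r^2}.
\end{equation}
Put $\mu=\mu_1-\mu_0$. The integral $\int(\tau\theta)^m\,d\mu$ is zero for $m\le K$, and is always at most $\bar\tau^m$ in absolute value. Expanding the exponential, which \eqref{eq:crude} justifies, we obtain
\begin{equation}\label{eq:chi}
\chi=\iint\E\big[e^{2\tau\sqrt{\theta\theta'}\langle S,S'\rangle}\mid\omega,Y'\big]\,d\mu(\theta)\,d\mu(\theta')\le\int\sum_{m>K}a_m\,d\pi^{\otimes2}.
\end{equation}

We have $\E\langle u,u'\rangle^{2m}=(2m-1)!!/\prod_{l=0}^{m-1}(p+2l)$ and $\{(2m-1)!!\}^2\le(2m)!$. So the moment bound in Lemma~\ref{lem:bilinear} yields
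\[
a_m\le\prod_{l=0}^{m-1}\frac{4\bar\tau^2(q+2l)}{n^2(p+2l)} .
\]
Suppose $q\le q_*$. Each factor with $l<K$ is at most $\varepsilon$, because $2K\le q_*$. Every factor is at most $4\bar\tau^2n^{-2}\max\{1,q_*/p\}\le1/2$. Hence $\sum_{m>K}a_m\le\varepsilon^K\le p^{-4}$.

When $q>q_*$ we use \eqref{eq:crude} instead. Combining the two cases with \eqref{eq:hidden} and \eqref{eq:chi} gives
\[
\E[\mathbf 1_{\mathcal E}\,\chi]\le p^{-4}+d\,e^{-r^2}.
\]
Since $r^2\ge p$, substitution into \eqref{eq:tv} proves \eqref{eq:hybrid}.
\end{proof}

\section{Proofs in Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
In both parts $h\le p$. Fix a mode $k$. Let $\sigma_1\ge\cdots\ge\sigma_p$ be the singular values of $\M_k(X^*)/\nu$, and put
\[
\eta^2=\sum_{i>r}\sigma_i^2,\qquad\Psi(s)=\sum_ig_s(\sigma_i)-r\,g_s(\infty).
\]

\head{Step 1. Stochastic error.} Fourier inversion gives
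\[
\P(|y-\zeta|\le s)=\int_0^hf_s(t)\cos(ty)\,dt,\qquad f_s(t)=\frac2\pi\,\varphi(t/h)\,\frac{\sin st}t .
\]
Multiply by $2y$, integrate by parts in $t$ using $f_s(h)=0$, and then integrate in $y$. This gives
\begin{equation}\label{eq:fourier}
g_s(x)=-2\int_0^hf_s'(t)\,\frac{1-\cos tx}t\,dt .
\end{equation}
For $s\ge b\ge1/h$ and $0<t\le h$,
\[
|f_s'(t)|\le C\big(s/h+\min\{s^2,s/t\}\big)\le Cs^{3/2}t^{-1/2}.
\]
With $\Phi$ and $\widehat\Phi$ as in Lemma~\ref{lem:cos}, it follows that simultaneously for all $s\ge b$,
\[
\Big|\operatorname{Re}\sum_ig_s(z_i)-\sum_ig_s(\sigma_i)\Big|\le s^{3/2}J,\qquad
J=C\int_0^ht^{-3/2}|\widehat\Phi(t)-\Phi(t)|\,dt .
\]
That lemma gives $\E J\le Ce^{C_2h}$ for a suitable $C_2\ge1$. For large $C_1$, Markov's inequality shows that with probability at least $0.98$ we have $J\le\beta$ in all modes and $\|Z\|_\F\le10\nu^2$. We work on this event.

\head{Step 2. Approximation error.} By the definition of $g_s$,
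\[
\eta^2-\Psi(s)=\sum_{i>r}\int_0^{\sigma_i}2y\,\P(|y-\zeta|>s)\,dy+\sum_{i\le r}\int_{\sigma_i}^\infty2y\,\P(|y-\zeta|\le s)\,dy .
\]
This is nonnegative, so Step 1 gives $\widehat\eta_k\le\eta$. For the other direction we may assume $a=\sigma_{r+1}>0$. The first probability is at most $\P(y>s-|\zeta|)$, which is nondecreasing in $y$. The second is at most $\P(y\le s+|\zeta|)$. Hence
\[
\eta^2-\Psi(s)\le\eta^2\,\mathrm I_1+r\,\mathrm I_2,\qquad
\mathrm I_1=\E\Big[1-\frac{(s-|\zeta|)_+^2}{a^2}\Big]_+,\quad
\mathrm I_2=\E\big[(s+|\zeta|)^2-\sigma_r^2\big]_+ .
\]
We choose $s\in\mathcal G$ as follows.
\begin{itemize}[leftmargin=*]
\item If $a\ge100b$, take $s\in[0.9a,0.95a]$. Then $\mathrm I_1\le2\E\{1-(s-|\zeta|)/a\}\le0.22$.
\item If $a<100b$, take $s\in[110b,120b]$. Then $\mathrm I_1\le\P(|\zeta|>10b)\le0.01$.
\end{itemize}
Such grid points exist because $a\le\|X^*\|_\F/\nu\le\|Y\|_\F/\nu+10\nu$.

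If $s\le0.95\sigma_r$, the integrand of $\mathrm I_2$ vanishes unless $|\zeta|>\sigma_r/20$, and then $s+|\zeta|\le20|\zeta|$. Thus
\[
\mathrm I_2\le400\,\E\big[\zeta^2\mathbf 1\{|\zeta|>\sigma_r/20\}\big]\le Cb^2\min\{1,(b/\sigma_r)^4\}.
\]
If $s>0.95\sigma_r$, we are in the second case, so $\sigma_r<127b$ and $\mathrm I_2\le(121b)^2$. The same final bound therefore holds.

\head{Step 3.} The chosen point satisfies $s\le\eta+120b$. Young's inequality gives $2\beta s^{3/2}\le\eta^2/4+C(b^2+\beta^4)$. Since $\widehat\eta_k^2\ge\Psi(s)-2\beta s^{3/2}$,
\[
\widehat\eta_k^2\le\eta^2\le2\widehat\eta_k^2+C\big(\beta^4+b^2+rb^2\min\{1,(b/\sigma_r)^4\}\big).
\]
In (i), $\beta^4=C_1^4\sqrt{2r}$ and $b\le C/\log(2r)$, so the remainder is at most $Cr/\log^2(2r)$. In (ii), $\beta$ and $b$ are constants and $\sigma_r^4\ge r$, so the remainder is at most $C$. Multiplying by $\nu^2=p^{d/2}$ and applying \eqref{eq:hosvd} completes the proof.
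\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Put $N=\lfloor6r/5\rfloor$, $\delta=1/(4N)$ and $L=\lceil8/(\alpha\delta^2)\rceil$. Let $K$ be the least integer with $16^K\ge32L/(\alpha\delta^2)$, so that $K\le C\log(r/\alpha)$. Let $\mu_0,\mu_1$ be the measures of Lemma~\ref{lem:moments}, and set $\tau=\lambda^2/(256K^2)$.

\head{Step 1. Two priors.} Let $S_i=u_{i1}\otimes\cdots\otimes u_{id}$ for $i\le N$, with independent uniform unit vectors $u_{ik}$. Let $X^*=\sum_i\sqrt{\tau\theta_i}S_i$. If the $\theta_i$ are independent with law $\mu_0$, then with probability at least $1-e^{-cr}$ at most $r$ of them are nonzero, and $X^*\in\mathcal T_r$.

Suppose instead that they have law $\mu_1$. Put $U_k=[u_{1k},\dots,u_{Nk}]$. Then $\M_1(X^*)=U_1\diag(\sqrt{\tau\theta_i})G^\top$, where $G^\top G$ is the entrywise product of $U_k^\top U_k$ over $k\ge2$. These matrices have unit diagonal, so the Schur product theorem gives $\sigma_N(G)\ge\sigma_N(U_2)$. By Lemma~\ref{lem:gauss}, with probability at least $1-Ce^{-cp}$,
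\[
\xi^2\ge10^{-4}(N-r)\tau\ge c\,\frac{r\lambda^2}{\log^2(r/\alpha)} .
\]
This fixes the constant $c$ in the theorem. For large $r_0$, the rejection probability of $\psi$ under the second prior exceeds that under the first by at least $1/4$.

\head{Step 2. A single spike.} Draw $j$ uniformly from $\{1,\dots,N\}$. Draw $\theta_i\sim\mu_1$ for $i<j$ and $\theta_i\sim\mu_0$ for $i>j$. Let $O=O_1\otimes\cdots\otimes O_d$, with independent uniform orthogonal matrices $O_k$. Averaging over all this randomness, define
\[
f(y)=\P\Big(\psi\text{ rejects }Oy+\sum_{i\ne j}\sqrt{\tau\theta_i}\,S_i\Big).
\]
Then $0\le f\le1$, and $f$ is even because $-O$ has the same law as $O$. Fix any $S=x_1\otimes\cdots\otimes x_d$ with unit factors. The tensor $OS$ has the same law as $S_j$. The sum over $j$ therefore telescopes, and Step 1 gives
\begin{equation}\label{eq:adv}
\int\E f(\sqrt{\tau\theta}\,S+Z)\,d(\mu_1-\mu_0)(\theta)\ge\delta .
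\end{equation}

\head{Step 3. Removing the low degrees.} Let $\mathsf U_\varrho f(y)=\E f(\varrho y+\sqrt{1-\varrho^2}\,Z)$ be the Ornstein--Uhlenbeck operator. Put $\varrho(\theta)=\sqrt\theta/(8K)\le1/2$ and
\[
H=\int\mathsf U_{\varrho(\theta)}f\;d(\mu_1-\mu_0)(\theta),\qquad|H|\le1 .
\]
The Hermite component of $H$ of degree $m$ is that of $f$ multiplied by $\int\varrho(\theta)^m\,d(\mu_1-\mu_0)$. This multiplier is at most $2^{-m}$ in absolute value, and is zero for even $m\le2K$. The odd components of $f$ vanish. Hence $\E H(Z)^2\le16^{-K}$.

On the other hand, $\varrho(\theta)\lambda/2=\sqrt{\tau\theta}$. So \eqref{eq:adv} says that $\E H(\lambda S/2+Z)\ge\delta$. These two bounds give
\begin{equation}\label{eq:weak}
\P\big(H(Z)\ge\delta/4\big)\le\frac{16^{1-K}}{\delta^2}\le\frac\alpha{2L},\qquad
\P\big(H(\lambda S/2+Z)\ge\delta/2\big)\ge\frac\delta2 .
\end{equation}

\head{Step 4. The detector.} Given $Y$, form $Y_l=Y/2+\sqrt3Z_l/2$ for $l=1,\dots,L$, with fresh standard Gaussian tensors $Z_l$. Each $H(Y_l)$ is a difference of two rejection probabilities of $\psi$, on inputs that can be sampled in polynomial time. Estimate it using $C\delta^{-2}\log(L/\alpha)$ calls. By Hoeffding's inequality, all $L$ errors are smaller than $\delta/8$ with probability at least $1-\alpha/2$. Declare that a spike is present if some estimate exceeds $3\delta/8$. The total cost is as stated.

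If $Y=Z$, each $Y_l$ is standard Gaussian. By \eqref{eq:weak} and a union bound, the error probability is at most $\alpha$.

If $Y=\lambda S+Z$, let $A=\{z:H(\lambda S/2+z)\ge\delta/2\}$. Given $Z$, the events $\{H(Y_l)\ge\delta/2\}$ are independent, each with probability $t(Z)=\mathsf U_{1/2}\mathbf 1_A(Z)$. By \eqref{eq:weak} and Lemma~\ref{lem:borell}, $\E[1/t(Z)]\le4/\delta^2$. The probability that none of these events occurs is
\[
\E(1-t(Z))^L\le\E\frac1{L\,t(Z)}\le\frac4{L\delta^2}\le\frac\alpha2 .
\]
The error probability is again at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound in (i), take $\widehat R=v+2\widehat\xi^2+C(p^{d/2}+\sqrt{pr^{d+1}})$. Then apply Theorem~\ref{thm:ls}, Markov's inequality and $\sqrt{pr^{d+1}}\le v$. For the polynomial-time bounds, add $v$ to the upper bounds on $\xi^2$ in Theorem~\ref{thm:spectral}.

Conversely, if $\widehat R$ has ratio $L$, the test that rejects when $\widehat R>Lv$ separates at level $Lv$. The lower bounds now follow from Theorem~\ref{thm:lower}(ii) and from Theorem~\ref{thm:reduction} with $\alpha=1/r$.
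\end{proof}

\section{Cosine sums for unbalanced matrices}

\begin{lemma}\label{lem:cos}
Let $M\in\R^{p\times p^{d-1}}$ and $B=M+(Z+\mathrm iW)/\nu$, where $\nu=p^{d/4}$ and $Z,W$ are independent standard Gaussian matrices. Let $z_1^2,\dots,z_p^2$ be the eigenvalues of $BB^\top$. Put
\[
\Phi(t)=\sum_i\cos(t\sigma_i(M)),\qquad\widehat\Phi(t)=\operatorname{Re}\sum_i\cos(tz_i).
\]
Then $\E|\widehat\Phi(t)-\Phi(t)|\le Cte^{Ct}$ for $0\le t\le p$, uniformly in $M$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We have $\widehat\Phi(t)=\operatorname{Re}F(B)$ for the entire function
\[
F(B)=\sum_{m\ge0}\frac{(-1)^mt^{2m}}{(2m)!}\tr(BB^\top)^m,\qquad|F(B)|\le p\,e^{t\|B\|}.
\]
The law of $E=(Z+\mathrm iW)/\nu$ is invariant under multiplication by $e^{\mathrm i\vartheta}$. Averaging over $\vartheta$ and using the mean value property gives $\E F(B)=F(M)=\Phi(t)$.

The complex gradient of $F$ is $-t\,\Sigma(t)B$, where
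\[
\Sigma(t)=\sum_{m\ge0}\frac{(-1)^mt^{2m+1}}{(2m+1)!}(BB^\top)^m .
\]
So the Gaussian Poincar\'e inequality yields
\begin{equation}\label{eq:poincare}
\operatorname{Var}\widehat\Phi(t)\le t^2\nu^{-2}\,\E\|\Sigma(t)B\|_\F^2 .
\end{equation}

\head{Step 2.} By orthogonal invariance, we may assume $M=[M_0,0]$ with $M_0$ square. Split $E=[E_0,E_1]$ accordingly, and put
\[
B_0=M_0+E_0,\qquad D=E_1E_1^\top,\qquad a=1+\|D\|^{1/2}.
\]
We have $\Sigma''=-\Sigma(B_0B_0^\top+D)$, $\Sigma(0)=0$ and $\Sigma'(0)=I$. Therefore
\[
[\Sigma',\ \Sigma B_0,\ a\Sigma](t)=[I,0,0]\,e^{tA},\qquad
A=\begin{pmatrix}0&B_0&aI\\-B_0^\top&0&0\\-D/a&0&0\end{pmatrix}.
\]
The part of $A$ that involves $M_0$ is real and skew-symmetric, so it generates an orthogonal group. The rest has norm at most $\Lambda=\|E_0\|+a$. By the Lie product formula, $\|e^{tA}\|\le e^{t\Lambda}$. Thus $\|\Sigma B_0\|$ and $\|\Sigma\|$ are both at most $e^{t\Lambda}$, and
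\begin{equation}\label{eq:grad}
\|\Sigma(t)B\|_\F\le e^{t\Lambda}\big(\sqrt p+\|E_1\|_\F\big).
\end{equation}

\head{Step 3.} Let $G$ be the standard Gaussian matrix obtained by stacking the real and imaginary parts of $\nu E_1$. It has $2p$ rows and $n_1=p^{d-1}-p$ columns. The matrix $J=[I,\mathrm iI]$ satisfies $JJ^\top=0$, so
\[
D=\nu^{-2}J(GG^\top-n_1I)J^\top .
\]
Apply Lemma~\ref{lem:gauss} with $x=z\sqrt p$ to $G^\top$ and to the real and imaginary parts of $\nu E_0$. This gives $\P\{\Lambda>C(1+z)\}\le Ce^{-pz^2/2}$ for all $z\ge0$. Hence, for $t\le p$,
\[
\E e^{4t\Lambda}\le Ce^{Ct+Ct^2/p}\le Ce^{Ct}.
\]
Also $\E(\sqrt p+\|E_1\|_\F)^4\le C\nu^4$. The claim follows from \eqref{eq:poincare}, \eqref{eq:grad} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Auxiliary results}

\subsection{Moment matching}
Measures on $\{0\}\cup[1,CK^2]$ with $K$ equal moments and different masses at zero are familiar from support size estimation \citep{wy}. Step 3 of the proof of Theorem~\ref{thm:lower} also needs their second moments to be bounded independently of $K$.

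\begin{lemma}\label{lem:moments}
For every integer $K\ge1$ there are explicit, finitely supported probability measures $\mu_0,\mu_1$ on $\{0\}\cup[1,16K^2]$ with the same first $K$ moments, such that
\[
\mu_0(\{0\})\ge\tfrac14,\qquad\mu_1(\{0\})=0,\qquad\int\theta^2\,d\mu_a\le C_0=\frac{4^6\pi^2}3\quad(a=0,1).
\]
\end{lemma}

\begin{proof}
Put $m=4K$ and $t_j=\pi j/m$ for $-m<j\le m$. Define
\[
\theta(t)=m^2\sin^2(t/2),\qquad\phi(t)=\Big(\frac{\sin(Kt/2)}{K\sin(t/2)}\Big)^2 .
\]
The Fej\'er kernel $\phi$ is a trigonometric polynomial of degree $K-1$ with mean $1/K$, and $0\le\phi\le\phi(0)=1$.

Every trigonometric polynomial $f$ of degree less than $m$ satisfies $\sum_j(-1)^jf(t_j)=0$. This applies to $f=\phi^3\theta^l$ for $0\le l\le K$. The case $l=0$ gives
\[
A:=\sum_{j\text{ even}}\phi(t_j)^3=\sum_{j\text{ odd}}\phi(t_j)^3,\qquad1\le A\le\sum_{j\text{ even}}\phi(t_j)=\frac mK=4 .
\]
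Let $\mu_0$ place mass $\phi(t_j)^3/A$ at $\theta(t_j)$ for each even $j$, and let $\mu_1$ do the same for odd $j$. The first $K$ moments agree, and $\mu_0(\{0\})=1/A\ge1/4$. Moreover $j^2\le\theta(t_j)\le16K^2$ and $\phi\le16/\theta$. So the supports are as claimed, and both second moments are at most $16^3\sum_{j\ne0}j^{-2}\le C_0$.
\end{proof}

\subsection{Deviation bounds}

\begin{lemma}[Chaining; see \citealp{dirksen}, Theorem 3.5]\label{lem:chain}
Let $(\mathcal S,\varrho)$ be a metric space of diameter at most $A$, with $\epsilon$-covering numbers at most $(A/\epsilon)^D$ for $\epsilon\le1$, where $D\ge1$. Let $(W_s)$ be a continuous process such that
\[
\P\{|W_s-W_t|>\varrho(s,t)(a_1\sqrt x+a_2x)\}\le2e^{-x}\qquad\text{for all }s,t\text{ and }x>0.
\]
Then $\E\sup_{s,t}|W_s-W_t|\le C_A(a_1\sqrt D+a_2D)$, where $C_A$ depends only on $A$.
\end{lemma}

\begin{lemma}[\citealp{ds}, Theorem II.13]\label{lem:gauss}
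Let $G\in\R^{m\times l}$ be standard Gaussian and $x\ge0$. With probability at least $1-2e^{-x^2/2}$, the square roots of all eigenvalues of $G^\top G$ lie within $y=\sqrt l+x$ of $\sqrt m$. On this event, $\|G^\top G-mI\|\le2y\sqrt m+y^2$. If $m\ge l$, then also $\E\sigma_l(G)\ge\sqrt m-\sqrt l$.

Normalizing columns gives the following consequence. If $U\in\R^{p\times N}$ has independent uniform unit columns and $N\le0.6p$, then $1/10\le\sigma_N(U)\le\|U\|\le3$ with probability at least $1-Ce^{-cp}$.
\end{lemma}

\begin{lemma}\label{lem:bilinear}
Let $\gamma,\gamma'$ be independent standard Gaussian vectors and $A$ a real matrix. If $\|A\|^2\le1/2$, then $\E e^{\gamma^\top A\gamma'}\le e^{\|A\|_\F^2}$. If $\|A\|\le1$, then
\[
\E(\gamma^\top A\gamma')^{2m}\le(2m-1)!!\prod_{l=0}^{m-1}(\|A\|_\F^2+2l).
\]
\end{lemma}

\begin{proof}
The first expectation is $\det(I-A^\top A)^{-1/2}$, and $-\frac12\log(1-x)\le x$ on $[0,1/2]$. The second is $(2m-1)!!\,\E Q^m$, where $Q=\|A\gamma'\|_2^2$. Gaussian integration by parts gives
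\[
\E Q^{l+1}=\|A\|_\F^2\,\E Q^l+2l\,\E\big[Q^{l-1}\|A^\top A\gamma'\|_2^2\big]\le(\|A\|_\F^2+2l)\,\E Q^l .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:haar}
Let $V$ be uniform on $\mathbb O^{p\times r}$ with $r\le p/2$, and fix $V'\in\mathbb O^{p\times r}$. Then
\[
\E\exp\big(p\|V^\top V'\|_\F^2/64\big)\le e^{r^2}.
\]
\end{lemma}

\begin{proof}
Realize $V$ as the polar factor of a standard Gaussian $G\in\R^{p\times r}$. Then $V$ is independent of $G^\top G$. By invariance, $\E[G\mid V]=aV$, where $a\ge\E\sigma_r(G)\ge\sqrt p/4$. By Jensen's inequality, the expectation in the lemma is at most $\E\exp(\|G^\top V'\|_\F^2/4)=2^{r^2/2}$.
\end{proof}

\begin{lemma}[Reverse hypercontractivity; \citealp{borell}]\label{lem:borell}
Let $Z$ be standard Gaussian, $f\ge0$, and write $\|f\|_s=(\E f(Z)^s)^{1/s}$. If $s'<s<1$ and $0\le\varrho\le\sqrt{(1-s)/(1-s')}$, then $\|\mathsf U_\varrho f\|_{s'}\ge\|f\|_s$. In particular, taking $s=1/2$ and $s'=-1$, every set $A$ of positive measure satisfies
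\[
\E\big[1/\mathsf U_{1/2}\mathbf 1_A(Z)\big]\le\P(Z\in A)^{-2}.
\]
\end{lemma}

\end{document}
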